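# Continuous Approximation for Momentum Methods: A Short Proof of the Arbitrary-Order Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers with momentum are often studied through differential equations that track their iterates. A recent theorem (Anonymous, 2026) gives an explicit segmented equation whose discretization error has any prescribed order in the learning rate, even when the momentum factor and the gradient transformation change at every step. Existing proofs of this theorem and of its heavy-ball case either handle a recurrence in which the error feeds back through the gradient, or pass through an auxiliary memoryless algorithm. We give a proof that needs neither. We run the differential equation one step forward and one step backward *from a discrete iterate*. The gradient then cancels exactly, and the theorem reduces to two scalar inequalities. The argument uses only Taylor's theorem and the Lipschitz bound for a flow. For strongly convex losses, it also bounds the heavy-ball error uniformly in time.

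## 1 Introduction

An ordinary differential equation (ODE) is useful as a model of an optimizer only if its solution stays near the iterates. Gradient flow follows gradient descent (GD) with an error proportional to the learning rate $\eta$. Backward error analysis (BEA) reduces this error by correcting the vector field (Hairer et al., 2006). The heavy-ball (HB) method (Polyak, 1964) is harder to treat, because its update remembers the past while a first-order ODE does not.

Theorem 1 of Anonymous (2026), which we call the *source paper*, covers GD, HB and their time-varying relatives. It gives recursive formulas for an ODE, with one vector field per iteration, whose error is $\mathcal O(\eta^\rho)$ for any chosen integer $\rho\ge1$.

Its proof inserts the ODE solution into the discrete update. This leaves the difference of the gradients at two points, one on each trajectory. The source paper takes that difference to be $\mathcal O(\eta^\rho)$, which presupposes the error bound being proved. The gap can be closed by a discrete Grönwall argument for the three-term error recurrence.

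We compare the trajectories in the opposite direction, by starting the ODE at the iterates. Both gradients are then evaluated at the same point, so their difference never arises.

**Contributions.**

- We give a short, self-contained proof of the theorem for every order, with the original coefficients and with constants uniform in the iteration count.
- We make the dependence on the momentum factors explicit and show that it cannot be dropped.
- As a by-product, we remove the finite time horizon for HB on strongly convex losses.

**Organization.** Section 2 explains the idea and states the theorem. Section 3 examines the momentum factors and the time horizon, and Section 4 discusses scope. The complete proof of the theorem is in Appendices A.1 and A.2.

### 1.1 Related Works

**Continuous Approximations of Momentum Methods.** Kovachki & Stuart (2021) approximate HB by a rescaled gradient flow. Ghosh et al. (2023) introduce segmented ODEs for HB and reach second order. Two independent works reach arbitrary order for constant momentum.

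Lyu et al. (2025) derive a three-term recurrence for the global error and expand two integral remainders into infinite series. The source paper extends that argument to varying coefficients. The coefficient formulas below, and the idea of expanding on both sides of a grid point, come from these two papers.

Cattaneo & Shigida (2025b), extending their earlier technique (2025a), also cover mini-batch HB. They expand past iterates around the current one, approximate HB by a memoryless iteration, and apply BEA to that iteration. Their route yields structural information about HB that ours does not.

**Multistep Methods and Shadowing.** Strictly stable multistep methods are known to behave like one-step methods (Kirchgraber, 1986), and Hairer (1999) develops BEA for multistep methods. For HB, the corresponding fact is the existence of an attracting invariant manifold (Kovachki & Stuart, 2021). Our Eq. (14) is an elementary analogue of this attraction that requires no manifold. The summation that follows it is the classical "Lady Windermere's fan" (Hairer et al., 1993). Our corollary ends with the shadowing argument for contractions, used in optimization by Orvieto & Lucchi (2019). We do not invoke any result from these works.

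**Notations and Conventions.** The loss is $L:\mathbb R^d\to\mathbb R$, the learning rate satisfies $0<\eta\le1$, and $t_k=k\eta$. We write $\theta_k$ for an iterate and $\theta(t)$ for the continuous trajectory, with $\theta(0)=\theta_0$. Norms are Euclidean or induced by the Euclidean norm. A differential operator acts on everything to its right. As in the source paper, the method starts at rest: $\theta_{-1}=\theta_0$, and every vector field with subscript $-1$ is zero. The first momentum factor then multiplies only zeros, so we set $\mu_0=0$.

## 2 A Direct Approach to the Arbitrary-Order Error Bound

Let $\mu_k\in\mathbb R$, let $f_k:\mathbb R^d\to\mathbb R^d$, and write $F_k=f_k\circ\nabla L$. We consider $N$ steps of

$$
\theta_{k+1}-\theta_k=\mu_k(\theta_k-\theta_{k-1})-\eta F_k(\theta_k),\qquad 0\le k<N. \tag{1}
$$

The quantity to be bounded is the discretization error

$$
\varepsilon_k=\theta(t_k)-\theta_k. \tag{2}
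$$

**Intuition.** Eq. (1) is a linear relation between a point, its successor and its predecessor. The ODE also gives every point a successor and a predecessor, and its coefficients make these satisfy the same relation up to $\mathcal O(\eta^{\rho+1})$. Subtracting the two relations at $\theta_k$ gives

$$
\text{error in the successor}=-\mu_k\times\text{error in the predecessor}+\mathcal O(\eta^{\rho+1}).
$$

The error in the predecessor is the previous step's error in the successor, carried backward by the flow. Hence the one-step errors can be bounded without knowing anything about $\varepsilon_k$.

The constants depend on two kinds of data. The first is a bound $M$ on the total weight that the method gives to its past:

$$
m_{-1}=0,\qquad m_k=1+|\mu_k|\,m_{k-1},\qquad m_k\le M\quad(0\le k<N). \tag{3}
$$

For instance, $M=1/(1-\beta)$ works whenever $|\mu_k|\le\beta<1$. The second is a set of bounds on the smooth fields $F_k$:

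$$
\|\nabla^nF_k(x)\|\le B_n\qquad(n\ge0,\ 0\le k<N). \tag{4}
$$

**Theorem 1** (Arbitrary-Order Approximation; Anonymous, 2026)**.** *Fix an integer $\rho\ge1$. Let $\theta(t)$ be the continuous solution of*

$$
\dot\theta=-U_k(\theta)\quad\text{for }t\in[t_k,t_{k+1}),\qquad U_k=\Gamma_k+\eta\gamma_k=\sum_{\sigma=0}^{\rho-1}\eta^\sigma\gamma_k^{(\sigma)}, \tag{5}
$$

*where*

$$
\gamma_k^{(0)}=\Gamma_k=\mu_k\Gamma_{k-1}+F_k, \tag{6}
$$

*and, for $\sigma\ge1$,*

$$
\gamma_k^{(\sigma)}=\sum_{j=0}^k\Big(\prod_{i=j+1}^k\mu_i\Big)\chi_j^{(\sigma)}, \tag{7}
$$

$$
\chi_j^{(\sigma)}=\sum_{q=2}^{\sigma+1}\sum_{\mathcal S^q_{\sigma-q+1}}\frac1{q!}\Big[(-1)^q\,\mathbf L_j^{(\sigma_1)}\cdots\mathbf L_j^{(\sigma_{q-1})}\gamma_j^{(\sigma_q)}+\mu_j\,\mathbf L_{j-1}^{(\sigma_1)}\cdots\mathbf L_{j-1}^{(\sigma_{q-1})}\gamma_{j-1}^{(\sigma_q)}\Big]. \tag{8}
$$

*Here $\mathbf L_j^{(\sigma)}=\gamma_j^{(\sigma)}\cdot\nabla$, and $\mathcal S_m^q$ consists of the $q$-tuples $(\sigma_1,\dots,\sigma_q)$ of nonnegative integers with sum $m$.*

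*(a) If Eq. (4) holds on $\mathbb R^d$, there is a constant $K$, depending only on $\rho,d,M$ and $(B_n)$, such that*

$$
\|\varepsilon_k\|\le KM\,t_k\,e^{Kt_k}\,\eta^\rho\qquad(0\le k\le N). \tag{9}
$$

*In particular, $\varepsilon_k=\mathcal O(\eta^\rho)$ uniformly on every fixed horizon $t_N\le T$.*

*(b) Let $t_N\le T$, and suppose that Eq. (4) holds only within distance $a>0$ of a set $Q$ containing either the iterates or the continuous trajectory. Then $\max_{k\le N}\|\varepsilon_k\|\le C\eta^\rho$ for $\eta\le\eta_0$, where $C$ and $\eta_0>0$ depend only on $\rho,d,M,(B_n),T$ and $a$.*

The source paper fixes the horizon in its Lemma 1. It assumes bounded derivatives of $L$ in its conventions and of $f_k$ in its Lemma 2, which gives Eq. (4). Part (a) covers the global reading of those assumptions. Part (b) covers the local reading, and so applies to polynomial losses along bounded trajectories. Since the constants depend only on the listed bounds, $\mu_k$ and $f_k$ may themselves depend on $\eta$.

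Table 1 compares the three routes to an arbitrary-order bound.

**Table 1:** Ingredients of the proofs.

| Proof | Intermediate objects | Error estimate |
|---|---|---|
| Lyu et al. (2025); source paper | Two integral remainders and their infinite series | A three-term recurrence, with $\varepsilon_k$ fed back through the gradient |
| Cattaneo & Shigida (2025b) | A memoryless iteration, its coefficients, and history coefficients | Comparison of HB with that iteration, then of that iteration with the ODE |
| This paper | The flow of Eq. (5) and its Taylor polynomial | Two first-order scalar inequalities, solved in turn |

## 3 Momentum Factors and the Time Horizon

### 3.1 Dependence on the Momentum Factors

The source paper states no condition on $\mu_k$, but it uses one. Its Lemma 2 infers that a solution of $a_k=\mu_ka_{k-1}+b_k$, $a_{-1}=0$, has the same order as the input $b$. The best constant in $|a_k|\le c\max_j|b_j|$ is exactly $c=m_k$, attained when $b_j$ is the sign of $\prod_{i=j+1}^k\mu_i$. That inference is therefore uniform in $k$ precisely when $m_k$ is bounded.

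With no restriction on the momentum, the uniform error bound is false at every order. Take $d=1$, $L=\theta^2/2$, $f_k=\mathrm{id}$, $\theta_0=1$, and $\mu_k=1$ for $k\ge1$. For $N\ge3$ and $\eta=2-2\cos(\pi/N)$, the solution of Eq. (1) is

$$
\theta_k=\frac{\cos\big((k+\tfrac12)\pi/N\big)}{\cos\big(\pi/(2N)\big)}\in[-1,1].
$$

Thus $\theta_N=-1$, while $t_N\le\pi^2/N$. Every $\gamma_k^{(\sigma)}$ is a multiple of $\theta$, so $\theta(t)$ stays positive. Hence $\varepsilon_N>1$ for every $\rho$, although $\eta\to0$ as $N\to\infty$.

### 3.2 Discretization Error of HB for All Time

Our estimate of the one-step errors does not involve the global error. It therefore gives more when the flow contracts.

**Corollary 1.1** (Uniform-in-Time Approximation)**.** *Let $L$ be smooth with $\nabla^2L\succeq\lambda I$ for some $\lambda>0$. Let $f_k=\mathrm{id}$ and $0\le\mu_k\le\beta<1$. For each $\rho\ge1$ and each initial point, $\sup_{k\ge0}\|\varepsilon_k\|=\mathcal O(\eta^\rho)$ as $\eta\to0$.*

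The proof is in Appendix A.3.

## 4 Discussion

Eq. (8) is a Taylor coefficient, so our proof shares a Taylor expansion with its predecessors. The simplification comes from where that expansion is applied. At a point of the continuous trajectory, it couples the one-step and global errors. At an iterate, it separates them.

Theorem 1 concerns Eq. (1) with the exact, $k$-dependent coefficients. The source paper goes on to take large-$k$ limits and to treat Adam by an approximate splitting. Those steps are not part of the theorem, and we make no claim about them.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix

## A Proofs of the Theorem and the Corollary

### A.1 Preliminaries

Until part (a) is proved, constants in $\mathcal O(\cdot)$ depend only on $\rho,d,M,(B_n)$ and the order of any derivative being bounded. They do not depend on $k$, $N$, $\eta$ or the point $x$.

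**A scalar inequality.** Let $a_{-1}=0$ and $b\ge0$. Induction on $k$ with Eq. (3) gives

$$
a_k\le|\mu_k|\,a_{k-1}+b\ \ (0\le k<N)\quad\Longrightarrow\quad a_k\le m_kb\le Mb. \tag{10}
$$

Also $|\mu_k|\le M$, because $\mu_0=0$ and $m_{k-1}\ge1$ for $k\ge1$.

**The vector fields are bounded.** With $\chi_k^{(0)}:=F_k$, Eqs. (6) and (7) read

$$
\gamma_k^{(\sigma)}=\mu_k\gamma_{k-1}^{(\sigma)}+\chi_k^{(\sigma)}\qquad(\sigma\ge0). \tag{11}
$$

If $\chi_k^{(\sigma)}$ and all its derivatives are $\mathcal O(1)$, the same holds for $\gamma_k^{(\sigma)}$: differentiate Eq. (11) and apply Eq. (10). For $\sigma=0$ the premise is Eq. (4). For $\sigma\ge1$, the field $\chi_k^{(\sigma)}$ is a fixed polynomial in $\mu_k$, the fields $\gamma_k^{(\tau)},\gamma_{k-1}^{(\tau)}$ with $\tau<\sigma$, and their derivatives. By induction, each $\gamma_k^{(\sigma)}$ with $\sigma<\rho$ is $\mathcal O(1)$ together with all its derivatives, and so is $U_k$.

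Consequently, $\dot y=-U_k(y)$ has unique solutions for all positive and negative times. Let $\Phi_k$ be its time-$\eta$ map, so that $\Phi_k^{-1}$ is its time-$(-\eta)$ map. Then $\theta(t_{k+1})=\Phi_k(\theta(t_k))$ and $\Phi_{-1}=\mathrm{id}$.

### A.2 Proof of Theorem 1

**Step 1: The flow obeys the update rule at every point.** We claim that, for all $x\in\mathbb R^d$,

$$
\big(\Phi_k(x)-x\big)+\mu_k\big(\Phi_{k-1}^{-1}(x)-x\big)=-\eta F_k(x)+\mathcal O(\eta^{\rho+1}). \tag{12}
$$

By the chain rule, the $q$-th time derivative of a solution of $\dot y=-U_k(y)$ is $(-1)^q(U_k\cdot\nabla)^{q-1}U_k$ evaluated at $y$, and this is $\mathcal O(1)$. Taylor's theorem in time therefore gives the left side of Eq. (12), up to $\mathcal O(\eta^{\rho+1})$, as

$$
\sum_{q=1}^{\rho}\frac{\eta^q}{q!}\Big[(-1)^q(U_k\cdot\nabla)^{q-1}U_k+\mu_k(U_{k-1}\cdot\nabla)^{q-1}U_{k-1}\Big](x). \tag{13}
$$

After substituting Eq. (5), this is a polynomial in $\eta$ of degree at most $\rho^2$, with $\mathcal O(1)$ coefficients and no constant term. Choosing $\gamma^{(\sigma_1)},\dots,\gamma^{(\sigma_q)}$ from the $q$ copies of $U$ produces the power $\eta^{q+\sigma_1+\dots+\sigma_q}$. For $0\le\sigma<\rho$, the coefficient of $\eta^{\sigma+1}$ thus has two parts:

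- The term $q=1$ gives $-\gamma_k^{(\sigma)}+\mu_k\gamma_{k-1}^{(\sigma)}=-\chi_k^{(\sigma)}$, by Eq. (11).
- The terms $q\ge2$ give nothing if $\sigma=0$. If $\sigma\ge1$, they give exactly the sum in Eq. (8), which is $\chi_k^{(\sigma)}$.

Through order $\eta^\rho$, only $-\eta\chi_k^{(0)}=-\eta F_k$ survives. This proves Eq. (12).

**Step 2: Evaluate at an iterate.** Choose $K$ to bound $\|U_k\|$, the Lipschitz constant of $U_k$, and the constant in Eq. (12). The distance between two solutions of $\dot y=-U_k(y)$ changes at relative rate at most $K$. Hence $\Phi_k$ and $\Phi_k^{-1}$ are both Lipschitz with constant $\Lambda=e^{K\eta}$.

Put $x=\theta_k$ in Eq. (12) and subtract Eq. (1). The term $\eta F_k(\theta_k)$ cancels, leaving

$$
\Phi_k(\theta_k)-\theta_{k+1}=\mu_k\big(\theta_{k-1}-\Phi_{k-1}^{-1}(\theta_k)\big)+\mathcal O(\eta^{\rho+1}).
$$

Let $r_k=\|\Phi_k(\theta_k)-\theta_{k+1}\|$, so that $r_{-1}=0$. The two points on the right are the images of $\Phi_{k-1}(\theta_{k-1})$ and $\theta_k$ under $\Phi_{k-1}^{-1}$. Therefore

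$$
r_k\le|\mu_k|\,\Lambda\,r_{k-1}+K\eta^{\rho+1}. \tag{14}
$$

Applying Eq. (10) to $a_k=\Lambda^{-k}r_k$ gives $r_k\le KM\Lambda^k\eta^{\rho+1}$.

**Step 3: Add the one-step errors.** By the triangle inequality,

$$
\|\varepsilon_{k+1}\|\le\|\Phi_k(\theta(t_k))-\Phi_k(\theta_k)\|+r_k\le\Lambda\|\varepsilon_k\|+r_k. \tag{15}
$$

Since $\varepsilon_0=0$,

$$
\|\varepsilon_k\|\le\sum_{j=0}^{k-1}\Lambda^{k-1-j}r_j\le KM\,k\,\Lambda^{k}\eta^{\rho+1}=KM\,t_k\,e^{Kt_k}\,\eta^\rho.
$$

This proves part (a).

**Localization.** For part (b), convolve the indicator of the $a/2$-neighborhood of $Q$ with a smooth probability density supported in the ball of radius $a/4$. The resulting function $\psi$ equals $1$ on the open $a/4$-neighborhood $V$ of $Q$ and vanishes outside the $3a/4$-neighborhood. Its derivatives are bounded in terms of $a$ and $d$.

Replace each $F_k$ by $\psi F_k$. This changes neither Eq. (1) nor Eq. (5) on $V$, because $U_k(x)$ depends only on the values and derivatives of the $F_j$ at $x$. Part (a) applies to the new system. Since its ODE has bounded speed, each of its two trajectories lies within $\mathcal O(\eta)$ of the other on $[0,t_N]$.

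By uniqueness, one of these is the original trajectory assumed to lie in $Q$. For small $\eta$, both therefore lie in $V$ and coincide with the original trajectories. The bound of part (a) now gives part (b). $\square$

### A.3 Proof of Corollary 1.1

Let $\theta^*$ minimize $L$, and let $Q$ be the closed ball about $\theta^*$ of radius $\|\theta_0-\theta^*\|+1$. Cut off $\nabla L$ as above, with $a=1$, and work with the resulting system. We may take $M=1/(1-\beta)$ for every $N$. For small $\eta$ we have $\beta\Lambda\le(1+\beta)/2$, so Eq. (14) gives

$$
r_k\le\delta:=\frac{2K\eta^{\rho+1}}{1-\beta}\qquad\text{for all }k\ge0.
$$

On $Q$ we have $\Gamma_k=m_k\nabla L$ with $m_k\ge1$, so $\nabla U_k=m_k\nabla^2L+\mathcal O(\eta)$. For small $\eta$, it follows that

$$
\big(U_k(x)-U_k(y)\big)\cdot(x-y)\ge\tfrac\lambda2\|x-y\|^2\qquad(x,y\in Q).
$$

Every term of Eq. (8) contains an undifferentiated factor $\gamma^{(\sigma_1)}$, so induction on $\sigma$ gives $U_k(\theta^*)=0$. Thus the flow keeps $Q$ invariant, $\|\theta(t)-\theta^*\|$ does not increase, and $\Phi_k$ contracts distances in $Q$ by the factor $\kappa=e^{-\lambda\eta/2}$.

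Set $E=\delta/(1-\kappa)=\mathcal O(\eta^\rho)$, and take $\eta$ small enough that $E\le1$. If $\|\varepsilon_k\|\le E$, then $\theta_k\in Q$, and the first inequality of Eq. (15) gives

$$
\|\varepsilon_{k+1}\|\le\kappa E+\delta=E.
$$

By induction, $\|\varepsilon_k\|\le E$ for all $k$. Both trajectories stay in $Q$, where the cutoff has no effect. $\square$
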